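# A SHORT PROOF OF THE COMPLEXITY THEOREM FOR TOLERANCES OF ε-OPTIMAL SOLUTIONS TO MIN-MAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider min-max combinatorial optimization problems whose costs are rational input data that may be changed freely. Ghosh and Sierksma [5] showed that if ε-optimal solutions to such a problem can be found in polynomial time, then their tolerances can be computed in polynomial time if and only if the problem is polynomially solvable. We derive both directions in a few lines from one observation: optimality depends only on the order of the costs. The proof allows costs of either sign. It also shows that the "only if" direction does not need the algorithm for tolerances.

**1. Introduction and motivation.** The costs in an optimization model are seldom known exactly, and the solution in use is often only approximately optimal. It is then natural to ask how far a single cost can move before the solution loses its guarantee, and how hard it is to compute these limits.

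For combinatorial optimization problems (COPs) with min-sum objectives, van Hoesel and Wagelmans [8] showed that, under mild conditions, computing the limits is as hard as solving the problem. For optimal solutions to min-max problems, the complexity question was studied by Ramaswamy *et al.* [9]. Formulas and algorithms for that case appear in Goldengorin *et al.* [6] and in Turkensteen and Jäger [11]. Chakravarti and Wagelmans [2] computed stability radii of optimal and approximate solutions, for both kinds of objective, in polynomial time whenever the problem itself is polynomially solvable. Our subject is the theorem of Ghosh and Sierksma [5] on ε-optimal solutions to min-max problems.

An instance of a *min-max COP* $\Pi$ consists of a finite ground set $G$, a nonempty family $\mathcal S$ of nonempty subsets of $G$, and a cost vector $c=(c_e)_{e\in G}$. The members of $\mathcal S$ are the *feasible solutions*, and they are usually described implicitly. The objective is to minimize
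$$z(S)=\max\{c_e:e\in S\}$$
over $S\in\mathcal S$. (In [5] the empty set has infinite value, so excluding it loses nothing.) Write $z^*$ for the minimum. Given $\varepsilon>0$, a feasible solution $S$ is *ε-optimal* if $z(S)-z^*\le\varepsilon|z^*|$. The problems of finding an optimal and an ε-optimal solution are denoted by $\mathrm{OPT}(\Pi)$ and $\mathrm{OPT}\varepsilon(\Pi)$.

Throughout, $\varepsilon$ and the input costs are rational and written in binary. *Changing the costs of an instance of $\Pi$ gives another instance of $\Pi$.* This convention is implicit in [5], where the algorithms for $\Pi$ are run on instances with transformed costs. The sensitivity analysis problem is the following.

**Problem** $\mathrm{SA}\varepsilon(\Pi)$
**Input:** An instance of $\Pi$, the number $\varepsilon>0$, and an ε-optimal solution $S^\varepsilon$.
**Output:** The upper and lower tolerance limits, possibly infinite,
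$$\beta_e=\sup T_e-c_e,\qquad \alpha_e=c_e-\inf T_e\qquad(e\in G),$$
where $T_e$ is the set of real $t$ such that $S^\varepsilon$ is ε-optimal when $c_e$ alone is replaced by $t$.

Let $\mathcal P$ be the class of polynomially solvable problems. The main result of [5], given there as Theorems 2 and 5, consists of the implications
$$\mathrm{OPT}(\Pi)\in\mathcal P\ \Rightarrow\ \mathrm{SA}\varepsilon(\Pi)\in\mathcal P,\tag{A}$$
$$\mathrm{SA}\varepsilon(\Pi),\ \mathrm{OPT}\varepsilon(\Pi)\in\mathcal P\ \Rightarrow\ \mathrm{OPT}(\Pi)\in\mathcal P.\tag{B}$$
The proof of (A) in [5] treats upper and lower limits separately, and solves an auxiliary problem about second largest costs. The proof of (B) uses two lemmas to recover $z^*$ from a tolerance limit, and then builds an optimal solution one element at a time.

In this paper we dispense with these steps. For (A), as long as the moving cost passes neither another cost nor zero, ε-optimality is a single linear inequality. For (B), we spread the costs so far apart that every ε-optimal solution is optimal.

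The tools are familiar, and only their application to this theorem is offered as new. That min-max problems depend only on the order of the costs is folklore, and underlies the methods of Edmonds and Fulkerson [3] and Gabow and Tarjan [4]. Cutting the range of a parameter into pieces on which the optimal value is linear is standard in parametric analysis; the closest work to (A) in this spirit is [2]. Making an approximation algorithm exact by creating gaps goes back at least to Sahni and Gonzalez [10]. Bringmann *et al.* [1] use exponential rescaling to reduce exact min-max matrix products to approximate min-plus products. Our proofs rely on no result from these papers.

**2. Sensitivity analysis.** We call an element of largest cost in a solution a *bottleneck* of that solution. The objective function for a second cost vector $c'$ is denoted by $z'$.

LEMMA 1. *Suppose that $c_f\le c_g$ implies $c'_f\le c'_g$ for all $f,g\in G$. Then bottlenecks under $c$ are bottlenecks under $c'$, and optimal solutions under $c$ are optimal under $c'$.*

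*Proof.* The first claim is immediate. Let $S$ be feasible and $S^*$ optimal under $c$, with bottlenecks $f$ and $g$ respectively. Then $c_g\le c_f$, so $z'(S^*)=c'_g\le c'_f=z'(S)$. ∎

THEOREM 2. *For every min-max COP $\Pi$ and every $\varepsilon>0$,*
$$\mathrm{OPT}(\Pi)\in\mathcal P\ \Rightarrow\ \mathrm{SA}\varepsilon(\Pi)\in\mathcal P.$$

*Proof.* Fix $e\in G$, and let $c^t$ be the vector $c$ with $c_e$ replaced by $t$. Cut the real line at $0$ and at the costs of the other elements. This gives at most $|G|+1$ closed intervals.

Let $I$ be one of them, and let $s$ be its midpoint, or the point of $I$ at distance $1$ from its endpoint if $I$ is unbounded. Compute an optimal solution $S^*$ under $c^s$, and let $f$ and $g$ be bottlenecks of $S^\varepsilon$ and $S^*$ under $c^s$. No other element has its cost in the interior of $I$, so Lemma 1 applies to $c^s$ and $c^t$ for every $t\in I$. Hence
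$$T_e\cap I=\{t\in I:\ c^t_f-c^t_g\le\varepsilon|c^t_g|\}.$$
Each of $c^t_f$ and $c^t_g$ is either a constant or $t$ itself, and $t$ does not change sign on $I$. The condition is therefore a linear inequality in $t$. Solving it on each interval gives $T_e$, and thus $\alpha_e$ and $\beta_e$, in polynomial time. ∎

The next theorem is (B) with one of its two hypotheses removed.

THEOREM 3. *For every min-max COP $\Pi$ and every $\varepsilon>0$,*
$$\mathrm{OPT}\varepsilon(\Pi)\in\mathcal P\ \Rightarrow\ \mathrm{OPT}(\Pi)\in\mathcal P.$$

*Proof.* Let $K=\lceil\varepsilon\rceil+2$, and put $c'_e=K^{r(e)}$, where $r(e)$ is the number of elements cheaper than $e$. These integers have $O(|G|\log K)$ bits, so we can compute an ε-optimal solution $S$ under $c'$ in polynomial time. All values of $z'$ are powers of $K>1+\varepsilon$, so $S$ is optimal under $c'$. Since $c'$ and $c$ order the elements in the same way, Lemma 1 shows that $S$ is optimal under $c$. ∎

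This completes the proof of (A) and (B). The remark and the proposition below are supplements, and are not needed for it.

REMARK 4. In [5], instances are modified only by raising costs to $\infty$ and by deleting one element from all solutions, which plays the part of a cost $-\infty$. Both theorems can also be proved with such extreme cost changes alone.

(i) In Theorem 2, let $z_t$ be the objective under $c^t$, and let $S_+$ and $S_-$ be optimal for $t=\infty$ and $t=-\infty$. (By Lemma 1, numbers above and below all the other costs serve equally well.) For real $t$ and feasible $S$,
$$z_t(S_+)\le z_\infty(S_+)\le z_\infty(S)=z_t(S)\qquad\text{if }e\notin S,$$
$$z_t(S_-)\le\max\{t,z_{-\infty}(S_-)\}\le\max\{t,z_{-\infty}(S)\}=z_t(S)\qquad\text{if }e\in S.$$
So the better of $S_+$ and $S_-$ under $c^s$ can always be taken as $S^*$. This also reduces the number of optimizations per element from at most $|G|+1$ to two.

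(ii) In Theorem 3, the rescaling can be replaced by the threshold method of [3]. Let any $M>(1+\varepsilon)\max_e|c_e|$ stand for $\infty$. Given a feasible $S$, raise to $M$ every cost that is at least $z(S)$, and find an ε-optimal solution $S'$ for the new costs. If $S$ was not optimal, the optimal value is still $z^*$, and $z^*+\varepsilon|z^*|<M$. Then $S'$ contains no raised element, so $z(S')<z(S)$. Starting from an ε-optimal solution and repeating while $z$ decreases, we reach an optimal solution within $|G|$ rounds.

Theorem 3 shows that the assumption $\mathrm{OPT}\varepsilon(\Pi)\in\mathcal P$ is already equivalent to the conclusion of (B). One may therefore ask what an algorithm for tolerances contributes. It allows that assumption to be weakened to mere feasibility. The idea of extracting information from a tolerance limit and then deleting elements greedily is taken from [5]; see also [8].

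PROPOSITION 5. *Let $\Pi$ be a min-max COP and $\varepsilon>0$. If $\mathrm{SA}\varepsilon(\Pi)\in\mathcal P$ and some feasible solution $S_0$ to each instance can be found in polynomial time, then $\mathrm{OPT}(\Pi)\in\mathcal P$.*

*Proof.* We first test whether a set $A\subseteq G$ contains a feasible solution. If $S_0\subseteq A$, it does. Otherwise choose $e\in S_0\setminus A$, and assign cost $1$ inside $A$ and cost $1+\varepsilon$ outside. Then $S_0$ is ε-optimal, and raising the cost of $e$ by $\delta\ge0$ gives it the value $1+\varepsilon+\delta$. If $A$ contains a feasible solution, the optimal value stays at $1$, so $\beta_e=0$. If not, the optimal value is at least $1+\varepsilon$, so $\beta_e\ge\varepsilon(1+\varepsilon)>0$.

Now start with $A=G$ and scan the elements from the most to the least expensive under the original costs. Delete each one if what is left still contains a feasible solution. The final set is minimal among the sets containing a feasible solution, so it is itself feasible. Every element of cost above $z^*$ is deleted, because $A$ still contains all optimal solutions when that element is scanned. Hence the final set is optimal. ∎

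To summarize, for a min-max COP with freely variable costs, exact optimization, ε-optimization, and the computation of tolerances together with a feasible solution are either all polynomial or all not. The freedom to change costs matters. The bottleneck traveling salesperson problem restricted to metric costs is NP-hard but has a polynomial 2-approximation algorithm [7]. This is consistent with Theorem 3, since neither our rescaling nor the raising of costs to $\infty$ in [5] preserves the triangle inequality.
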